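\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the risk measures that can be backtested:\\
consistency is robustness plus elicitability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robustness, elicitability and consistency in the sense of Davis (2016) are
usually treated as separate virtues of a risk measure. Burzoni, Peri and Ruffo
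(2017) verified them one at a time for the Lambda value at risk
($\Lambda VaR$). We show that, once a backtest is also required to detect wrong
forecasts, the third property is the conjunction of the first two. On
continuous distributions, a monotone risk measure can be backtested against
both underestimation and overestimation, with no model for the dynamics of the
P\&L, if and only if it is robust and elicitable. The form of the test is
unrestricted. Necessity holds even if the test only has to be asymptotically
valid for each stationary, uniformly ergodic Markov chain. This answers a
question left open by Davis. A topological argument then shows that no finite
continuous vector of point forecasts that determines Expected Shortfall, or any
other convex risk measure, can be backtested. Finally, $\Lambda VaR$ with
non-increasing $\Lambda$ is the only normalised backtestable risk measure with
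exact finite-sample tests.
\end{abstract}

\noindent\textit{JEL classification:} C12, C52, D81, G17

\section{Introduction}

A bank reports a risk figure every day, and the next day a single profit or
loss is observed. Whether the figures can be checked against these outcomes is
central to the choice between value at risk ($VaR$) and Expected Shortfall
($ES$). Gneiting (2011) proved that $ES$ is not elicitable, and this was widely
read as saying that it cannot be backtested. Acerbi and Sz\'ekely (2014)
replied that elicitability is needed to rank forecasts but not to validate
them. Davis (2016, Section 2.4) proposed a framework for the question of
whether a non-elicitable statistic can be backtested, and left the question
open. He showed that $VaR$ is \emph{consistent}: correct forecasts pass a
calibration test under essentially every data generating process.

Burzoni, Peri and Ruffo (2017) extended this result to the $\Lambda VaR$ of
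Frittelli, Maggis and Peri (2014). By separate arguments they showed that
$\Lambda VaR$ is robust and elicitable on suitable classes of distributions.
They also noted that Davis's method does not give consistency of mean-based
functionals, which leaves room for other methods.

The aim of this paper is to determine all the risk measures that can be
backtested, by any method, from forecasts and outcomes. Earlier
characterisations fix the form of the test. Acerbi and Sz\'ekely (2017) define
backtestability through a function of one forecast and one outcome, and deduce
elicitability. Nolde and Ziegel (2017) and Casgrain, Larsson and Ziegel (2024)
build tests from identification or scoring functions. Wang, Wang and Ziegel
(2026) study one-step e-statistics and show that $ES$ alone has none. Clerico
(2026) reduces all e-processes to one-step ones when the null is given by
finitely many moment constraints. These results leave room for a test that
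learns the missing features of the distribution from the history and is valid
only asymptotically, as most econometric tests are.

We first study \emph{consistency}. Two very weak notions of backtestability
turn out to be equivalent to a very strong one, and to a geometric condition:
the set of distributions for which a forecast is correct must be convex and
closed (Theorem \ref{thm:criterion}).

For risk measures this condition is exactly \emph{robustness} together with
\emph{elicitability} (Theorem \ref{thm:main}). This is our main result. It also
describes the backtestable risk measures: each one is a $\Lambda VaR$ with a
randomised threshold.

Elicitability can be restored by \emph{auxiliary forecasts}, as in the pair
$(VaR,ES)$. We show that no such remedy exists for the lack of robustness of
convex risk measures (Theorem \ref{thm:aux}).

Finally we consider \emph{exactness}. Davis argued that $VaR$ is special, and
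Theorem \ref{thm:exact} gives a precise sense in which $VaR$ and $\Lambda VaR$
are unique.

Section \ref{sec:notation} fixes the setting. Sections \ref{sec:cons} to
\ref{sec:exact} treat the four results in this order.

\section{Notations and definitions}\label{sec:notation}

Let $\mathcal D_c$ be the set of continuous distribution functions on $\R$,
identified with the atomless laws. Negative outcomes are losses. We write
$\E_Fg=\int g\,dF$, and $F\preceq G$ if $F(y)\ge G(y)$ for all $y$. The total
variation norm is $\|\mu\|=|\mu|(\R)$.

\begin{assumption}\label{ass}
$\N\subseteq\mathcal D_c$ is convex and contains every law $Q$ such that
$Q\le cP$, as measures, for some $P\in\N$ and $c<\infty$. The domain
$\M\neq\emptyset$ is either $\N$ or the set $\N^\uparrow$ of its strictly
increasing elements.
\end{assumption}

For instance, $\N$ may consist of all continuous laws, of those with a density,
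or of those with finite moments of a given order. We shall often use that
\[
(1-t)F+tP\in\M\qquad\text{for }F\in\M,\ P\in\N,\ t\in[0,1).
\]
Unless the L\'evy metric is mentioned, topological terms refer to total
variation. Closedness is always relative to $\M$.

A \emph{risk measure} is a map $\rho:\M\to\R$ whose statistical functional
$T=-\rho$ satisfies $T(F)\le T(G)$ whenever $F\preceq G$. The functional of
$\Lambda VaR$ is
\[
T_\Lambda(F)=\inf\{x\in\R: F(x)>\Lambda(x)\}.
\]
Here $\Lambda:\R\to(0,1)$ is right-continuous and monotone, and it is bounded
away from $0$ and $1$ if it is non-decreasing. A constant $\Lambda\equiv\lambda$
gives $VaR_\lambda$, and $ES_\lambda=\lambda^{-1}\int_0^\lambda VaR_s\,ds$.

\begin{definition}
A risk measure is \emph{robust} if $T$ is continuous on $\M$ for the L\'evy
metric. It is \emph{elicitable} if there is $S:\R^2\to[0,\infty)$, Borel in the
second variable, such that $T(F)$ is the unique minimiser of
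$x\mapsto\E_FS(x,\cdot)$ for every $F\in\M$.
\end{definition}

L\'evy continuity is the condition from which Cont, Deguest and Scandolo (2010)
and Burzoni et al.\ (2017) derive Hampel's qualitative robustness.

A \emph{model} is a process $(Y_k)$, adapted to a complete filtration
$(\mathcal F_k)$, such that the conditional law $F_k$ of $Y_k$ given
$\mathcal F_{k-1}$ lies in $\M$ almost surely. The \emph{forecast} $X_k$ is
$\mathcal F_{k-1}$-measurable, with values in a Polish space $\X$. Its meaning
is given by a family of \emph{claims} $H=(H_x)_{x\in\X}$, where
$H_x\subseteq\M$. The forecasts are \emph{correct} if $F_k\in H_{X_k}$ almost
surely for all $k$. A risk measure gives three families:
\[
H^=_x=\{T=x\},\qquad H^\ge_x=\{T\ge x\},\qquad H^\le_x=\{T\le x\}.
\]
They say that the reported risk $-x$ is exact, is not too low, and is not too
high, respectively.

\section{Consistency}\label{sec:cons}

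Davis (2016) asks that $b_n^{-1}\sum_{k\le n}l(T(F_k),Y_k)\to0$ almost surely
in every model, for a calibration function $l$ and a predictable normalisation
$b_n$. Since $l=0$ satisfies this, some power against wrong forecasts has to be
required as well. The first notion below adds a minimal such requirement and
allows any event in place of the convergence of an average. The second weakens
the usual econometric requirements of pointwise asymptotic level and power one.
The third asks for much more.

If $K$ is a uniformly ergodic Markov kernel, $\E_K$ denotes expectation for the
stationary chain $(Y_k)_{k\ge0}$, for which $F_k=K(Y_{k-1})$.

\begin{definition}\label{def:backtest}
A family of claims $H$ is
\begin{enumerate}
\item \emph{consistent} if, for each $x$ and each $F\in\M\setminus H_x$, there
is a Borel set $A\subseteq\R^{\mathbb N}$ with $F^{\otimes\mathbb N}(A)<1$ that
has probability one under every product of laws from $H_x$;

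\item \emph{asymptotically backtestable} if, for each $x$, there are Borel tests
$\varphi_n(Y_0,\dots,Y_n)\in[0,1]$ with the following property. For every
uniformly ergodic kernel $K$ that takes countably many values, all in $\M$,
\[
\limsup_n\E_K\varphi_n<1\ \text{ if $K(Y_0)\in H_x$ a.s.},\qquad
\lim_n\E_K\varphi_n=1\ \text{ otherwise};
\]

\item \emph{universally backtestable} if there are statistics
$W_n=W_n(X_1,Y_1,\dots,X_n,Y_n)\ge0$, with $W_0=1$, that have two properties.
In every model with correct forecasts, $W$ is a supermartingale. In every model
with incorrect forecasts in which $(X_k,Y_k)_{k\in\mathbb Z}$ is stationary and
ergodic, and $\mathcal F_{k-1}$ is generated by $X_k$ and $(X_j,Y_j)_{j<k}$, we
have $\liminf_n n^{-1}\log W_n>0$ almost surely.
\end{enumerate}
\end{definition}

In the third case, rejecting as soon as $W_n\ge1/\alpha$ has level $\alpha$ at
all sample sizes simultaneously, by Ville's inequality.

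We say that countably many functions $l_m:\X\times\R\to[-1,1]$ \emph{calibrate}
$H$ if, for all $x\in\X$ and $F\in\M$,
\begin{equation}\label{eq:calibrate}
F\in H_x\iff \E_Fl_m(x,\cdot)\le0\ \text{ for all }m.
\end{equation}
The $l_m$ are required to be measurable for the product of the universal
$\sigma$-field on $\X$ and the Borel $\sigma$-field on $\R$.

\begin{theorem}\label{thm:criterion}
Consider the following statements.
\begin{enumerate}
\item[(a)] $H$ is consistent.
\item[(b)] $H$ is asymptotically backtestable.
\item[(c)] Every $H_x$ is convex and closed.
\item[(d)] $H$ is calibrated by countably many functions.
\item[(e)] $H$ is universally backtestable.
\end{enumerate}
For every family $H$, (d) implies (e), (e) implies (a) and (b), and each of (a)
and (b) implies (c). All five statements are equivalent in either of two cases:
\begin{enumerate}
\item[(1)] $H$ is $H^\ge$ or $H^\le$ for a risk measure;
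\item[(2)] $\M$ is dominated by a probability $\nu$, and $\{(x,F):F\in H_x\}$ is
an analytic subset of $\X\times L^1(\nu)$.
\end{enumerate}
\end{theorem}

We prepare the proof with two lemmas. If a set $H_x$ is not convex or not
closed, there is $F\in\M\setminus H_x$ such that one of the following holds:
\begin{enumerate}
\item[(I)] $F=(1-t)G_0+tG_1$, with $G_0,G_1\in H_x$ and $0<t<1$;
\item[(II)] $\|G_m-F\|\to0$ for a sequence $G_0,G_1,\dots$ in $H_x$.
\end{enumerate}
Let $\mathcal C$ consist of $F$ and these $G_m$. The first lemma hides a
randomisation in the fine structure of the previous observation. Shah and Peters
(2020) use this device for conditional independence, and Boeken et al.\ (2026)
and Sutherland (2026) study pointwise testability of that hypothesis.

\begin{lemma}\label{lem:markov}
Assume (I) or (II). Suppose that $\E_K\varphi_n\to1$ for every uniformly ergodic
kernel $K$ with values in $\mathcal C$ that equals $F$ with positive stationary
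probability. Then $\limsup_n\E_K\varphi_n=1$ for some uniformly ergodic kernel
$K$ with values in $\mathcal C\setminus\{F\}$.
\end{lemma}

\begin{proof}
The set $\mathcal C$ is compact and its elements are atomless. Hence
$\sup_{P\in\mathcal C}P(J)$ tends to $0$ with the length of the interval $J$.
Choose disjoint intervals $J_1,J_2,\dots$ with
\[
G_0(J_i)>0,\qquad \sup_{P\in\mathcal C}P(J_i)\le2^{-i-1}.
\]
Let $\mathcal K$ be the set of Borel kernels $K:\R\to\mathcal C$ that equal $G_0$
outside $\bigcup_iJ_i$. For such a kernel, every two-step transition law
dominates $G_0/2$. By Doeblin's theorem, $K$ has a unique stationary law
$\pi_K\ge G_0/2$. Moreover, from any starting point, the law after $2b$ steps is
within $2^{1-b}$ of $\pi_K$.

Write $K_m\to K$ if $\E_{K_m}\varphi\to\E_K\varphi$ for every bounded Borel
function $\varphi$ of finitely many coordinates. It suffices to check this
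convergence for the chains started from $Y_0\sim G_0$. Indeed, one can then
shift $\varphi$ by $2b$ steps and use that the Doeblin bound is uniform on
$\mathcal K$.

\emph{Step 1. If $K_m,K\in\mathcal K$ agree outside $\bigcup_{i\ge m}J_i$ for
each $m$, then $K_m\to K$.} The two chains can be coupled until their first
visit to this set. Such a visit occurs by time $n$ with probability at most
$(n+1)2^{-m}$.

\emph{Step 2. If $K\in\mathcal K$ equals $F$ on $J_i$, there are $K_m\to K$ in
$\mathcal K$ that equal $K$ outside $J_i$ and do not take the value $F$ on
$J_i$.} In case (II), put $K_m=G_m$ on $J_i$. The laws of $(Y_0,\dots,Y_n)$ then
differ by at most $n\|G_m-F\|$.

In case (I), write $K(y)=(1-w(y))G_0+w(y)G_1$ with $w(y)\in\{0,t,1\}$. Define
$K_m$ in the same way from a function $w_m$ that equals $w$ outside $J_i$. On
$J_i$, let $w_m(y)=1$ if the fractional part of $mF(y)$ is less than $t$, and
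$w_m(y)=0$ otherwise. Since $F(Y)$ is uniform under $F$, testing on intervals
shows that $w_m\to w$ weak$^*$ in $L^\infty(F)$. The densities $g_j=dG_j/dF$ are
bounded, and $(Y_0,\dots,Y_n)$ has density
\[
g_0(y_0)\prod_{k=1}^n\bigl(g_0(y_k)+w_m(y_{k-1})(g_1-g_0)(y_k)\bigr)
\]
with respect to $F^{\otimes(n+1)}$. This is a finite sum of fixed bounded
functions multiplied by products $\prod_{k\in S}w_m(y_k)$, where
$S\subseteq\{0,\dots,n-1\}$. Testing on product functions shows that each such
product converges weak$^*$ to $\prod_{k\in S}w(y_k)$. Hence $K_m\to K$.

\emph{Step 3.} We construct kernels $K^{(j)}\in\mathcal K$ that never take the
value $F$, and strictly increasing sequences $(i_j)$ and $(n_j)$. They will
satisfy $K^{(j)}=K^{(j-1)}$ outside $J_{i_j}$ and
\begin{equation}\label{eq:hump}
\E_{K^{(j)}}\varphi_{n_r}>1-1/r\qquad(1\le r\le j).
\end{equation}
Start from $K^{(0)}\equiv G_0$. Given $K^{(j-1)}$, let $K'$ be obtained by
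changing its value to $F$ on $J_{i_j}$. By Step 1, if $i_j$ is large enough,
$K'$ still satisfies the inequalities with $r<j$. Since $\pi_{K'}(J_{i_j})>0$,
the hypothesis gives a large $n_j$ for which $K'$ also satisfies the inequality
with $r=j$. Step 2 now provides $K^{(j)}$, because finitely many strict
inequalities survive the approximation.

Each $J_i$ is modified at most once. Thus $K^{(j)}$ converges pointwise to some
$K\in\mathcal K$ that never equals $F$, and $K^{(j)}\to K$ by Step 1. Letting
$j\to\infty$ in \eqref{eq:hump} gives $\E_K\varphi_{n_r}\ge1-1/r$ for all $r$.
\end{proof}

\begin{lemma}\label{lem:levy}
If $A\subseteq\M$ is closed, and is an upper set or a lower set for $\preceq$,
then $A$ is closed for the L\'evy metric.
\end{lemma}

\begin{proof}
By symmetry we consider upper sets. Let $G_n\in A$ converge to $F\in\M$ in the
L\'evy metric. The convergence is uniform, since $F$ is continuous. Fix
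$\eta\in(0,1/2)$ and $n$ with $\sup|G_n-F|<\eta$. Choose $a<b$ with $F(a)=\eta$
and $F(b)=1-\eta$, so that $0<1-G_n(b)<2\eta$. The law
\[
P=F|_{(a,b]}+2\eta\,G_n\bigl(\,\cdot\mid(b,\infty)\bigr)
\]
belongs to $\N$. For $y\le b$ we have $P(y)=(F(y)-\eta)^+\le G_n(y)$. For $y>b$
we have
\[
1-P(y)=2\eta\,\frac{1-G_n(y)}{1-G_n(b)}\ge1-G_n(y).
\]
Hence $G_n\preceq P$, and therefore $(1-\eta)P+\eta G_n\in A$. This law is
within $6\eta$ of $F$ in total variation. As $\eta$ is arbitrary, $F\in A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Lemma \ref{lem:markov} shows that (b) implies (c).

\emph{(a) implies (c).} Assume (I) or (II), and let $A$ have probability one
under all products of laws from $H_x$. In case (I), $F^{\otimes\mathbb N}$ is a
mixture of such products. In case (II), for each $\eta>0$ we can choose
$(m_k)$ with $\sum_k\|G_{m_k}-F\|<\eta$. Then $\bigotimes_kG_{m_k}$ is within
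$\eta$ of $F^{\otimes\mathbb N}$. In both cases $F^{\otimes\mathbb N}(A)=1$, so
(a) fails.

\emph{(d) implies (e).} We combine the standard betting construction (see
Casgrain et al., 2024) with a rich family of instruments, as in Bierens (1982).
For each $r\ge0$, fix a countable algebra $\mathcal A_r$ that generates the
Borel sets of $(\X\times\R)^r\times\X$. Given $m$, $r$, $B\in\mathcal A_r$ and a
rational $\theta\in(0,1/2]$, put
\[
D_k=\one_B(X_{k-r},Y_{k-r},\dots,X_{k-1},Y_{k-1},X_k)\,l_m(X_k,Y_k),
\qquad W'_n=\prod_{k=r+1}^n(1+\theta D_k).
\]
Let $W$ be a convex combination, with positive weights, of these countably many
processes. If the forecasts are correct, then
$\E[D_k\mid\mathcal F_{k-1}]\le0$, so $W$ is a supermartingale.

Now let the model be stationary and ergodic, with incorrect forecasts. For some
$m$, the variable $\xi=\E[l_m(X_1,Y_1)\mid\mathcal F_0]$ is positive with
positive probability. Approximating $\{\xi>0\}$ by cylinder sets, we find $r$
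and $B$ with $\E D_1>0$. Take $\theta<\E D_1$. Since $\log(1+u)\ge u-u^2$ for
$|u|\le1/2$, the ergodic theorem gives
$\lim n^{-1}\log W'_n\ge\theta(\E D_1-\theta)>0$.

\emph{(e) implies (a) and (b).} Take $X_k\equiv x$, $A=\{\sup_nW_n<\infty\}$ and
$\varphi_n=\one_{\{W_n\ge2\}}$.

\emph{(c) implies (d) in case (1).} We treat $H^\ge$, the other family being
symmetric. For rational $q$, the set $H^\ge_q$ is convex, and it is L\'evy
closed by Lemma \ref{lem:levy}. Let $F\in\M\setminus H_q^\ge$. Separation in the
weak topology gives a continuous $g:\R\to[-1,1]$ with $\E_Fg>0$ and $\E_Gg\le0$
for all $G\in H^\ge_q$. By the Lindel\"of property, countably many such
functions $g_{q,j}$ suffice for all $F$. The functions
$\one_{\{q\le x\}}g_{q,j}(y)$ calibrate $H^\ge$.

\emph{(c) implies (d) in case (2).} Let $(O_i)$ be a countable base of
$L^1(\nu)$. The Jankov--von Neumann theorem (Kechris, 1995, 18.1) gives
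universally measurable maps $\gamma_i$ with $\gamma_i(x)\in H_x\cap O_i$ whenever
this set is non-empty. Put $\gamma_i(x)=0$ otherwise. The non-zero $\gamma_i(x)$
are dense in $H_x$.

Let $\mathbb B$ be the unit ball of $L^\infty(\nu)$, which is weak$^*$ compact
and metrisable. For $f$ in a countable dense subset of $L^1(\nu)$ and rational
$\delta>0$, the set
\[
\Bigl\{(\gamma,g)\in L^1(\nu)^{\mathbb N}\times\mathbb B:\
\int g\gamma_i\,d\nu\le0\text{ for all }i,\ \int gf\,d\nu\ge2\delta\Bigr\}
\]
is closed and has compact sections. It therefore has a Borel projection and a
Borel selector $g_{f,\delta}$ (Kechris, 1995, 18.18), which we extend by $0$.
Put $l_{f,\delta}(x,\cdot)=g_{f,\delta}(\gamma(x))$. The upper limit of
$\nu$-averages over dyadic intervals provides a jointly measurable version.

These functions have non-positive mean on $H_x$. If $F\in\M\setminus H_x$,
separation in $L^1(\nu)$ gives $g\in\mathbb B$ with non-positive mean on $H_x$
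and $\E_Fg>3\delta$ for some rational $\delta>0$. If $\|f-F\|<\delta$, the
section at $\gamma(x)$ is thus non-empty, and $\E_Fl_{f,\delta}(x,\cdot)>\delta$.
\end{proof}

When the three notions agree, we simply call $H$ \emph{backtestable}. Case (1)
and Lemma \ref{lem:levy} give a statistical meaning to the class of risk
measures studied by Frittelli et al.\ (2014).

\begin{corollary}\label{cor:onesided}
A risk measure can be backtested against underestimation, that is, $H^\ge$ is
backtestable, if and only if $\rho$ is quasi-convex with respect to mixtures and
lower semicontinuous for the L\'evy metric.
\end{corollary}

\begin{example}\label{ex:es}
Let $G_0$ and $G_1$ be normal laws with the same $ES_\lambda$ and different
$VaR_\lambda$, and let $F=(G_0+G_1)/2$. By Rockafellar and Uryasev (2002),
\[
ES_\lambda(G)=\min_v\bigl\{v+\lambda^{-1}\E_G(-Y-v)^+\bigr\}.
\]
The minimisers for $G_0$ and $G_1$ are unique and different, so $F$ has a
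strictly larger $ES$. Consider any test of $ES$ forecasts alone that detects
underestimation in all uniformly ergodic chains. By Lemma \ref{lem:markov}, it
rejects an exact forecast with probability tending to one along a subsequence.
This happens for one fixed stationary chain, each of whose conditional laws is
$G_0$ or $G_1$. Moment and mixing conditions therefore do not help. Some
restriction on the dynamics, such as those of Bayer and Dimitriadis (2022) or
Wang and Yu (2026), is unavoidable.
\end{example}

\section{Robustness and elicitability}\label{sec:main}

Convex level sets are necessary for elicitability (Osband, 1985). They are
sufficient for continuous, nowhere locally constant functionals on dominated
classes (Steinwart et al., 2014). Related separation arguments go back to Dekel
(1986) and, for risk measures, to Weber (2006). In these works the topological
condition is an assumption. Here Theorem \ref{thm:criterion} derives it from
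the existence of a backtest, and monotonicity removes the need for a dominating
measure.

\begin{theorem}\label{thm:main}
Let $\rho=-T$ be a risk measure on $\M$, and let $I=(\inf T,\sup T)$. The
following are equivalent, whichever notion of Definition \ref{def:backtest} is
used in (i) and (ii).
\begin{enumerate}
\item[(i)] Both $H^\ge$ and $H^\le$ are backtestable.
\item[(ii)] $H^=$ is backtestable and $T$ is continuous on every segment of $\M$.
\item[(iii)] $\rho$ is robust and elicitable.
\item[(iv)] For each $x\in I$ there is a non-decreasing $V_x:\R\to[-1,1]$ such
that, for all $F\in\M$,
\begin{equation}\label{eq:sign}
\E_FV_x\ \begin{cases}>0&\text{if }T(F)>x,\\ \le0&\text{if }T(F)=x,\\
<0&\text{if }T(F)<x.\end{cases}
\end{equation}
\end{enumerate}
In this case the scoring function can be chosen bounded.
\end{theorem}

\begin{proof}
We use the intermediate statement
\begin{enumerate}
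\item[$(*)$] $T$ is continuous, and all the sets $\{T\ge x\}$ and $\{T\le x\}$
are convex.
\end{enumerate}

\emph{Each of (i), (ii) and (iii) implies $(*)$.} For (i) this is Theorem
\ref{thm:criterion}.

Under (ii), the level sets are convex and closed. Suppose that $G_n\to F$ and
$T(G_n)>T(F)+\varepsilon$ for all $n$. The segment from $F$ to $G_n$ contains a
point of $\{T=T(F)+\varepsilon\}$. These points converge to $F$, which
contradicts closedness. The other side is symmetric, so $T$ is continuous.

Under (iii), $T$ is continuous. Its level sets are convex, because a point that
uniquely minimises two expected scores uniquely minimises their mixtures.

Finally, a continuous function on a segment whose level sets are intervals is
monotone. This gives $(*)$ under both (ii) and (iii).

\emph{$(*)$ implies (iv).} Fix $x\in I$ and $F_-,F_+\in\M$ with
$T(F_-)<x<T(F_+)$. Let $L$ be the linear span of $\M$, which is also that of
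$\N$, with the total variation norm. By Assumption \ref{ass}, the positive and
negative parts of any $\mu\in L$ are multiples of elements of $\N$. The cone
\[
\{aF-bG:\ a,b>0,\ F,G\in\M,\ T(F)>x\ge T(G)\}
\]
is convex and does not contain $0$. For small $\|\mu\|$ it contains
\[
F_+-F_-+\mu=(F_++\mu^+)-(F_-+\mu^-),
\]
by continuity of $T$. So it has an interior point, and some linear functional
$\ell$ of norm one on $L$ is non-negative on it. It follows that $\ell\ge0$ on
$\{T>x\}$ and $\ell\le0$ on $\{T\le x\}$.

Suppose that $\ell(F)=0$ and $T(F)>x$. For each $G\in\M$ and small $t>0$ we have
$T((1-t)F+tG)>x$, so $\ell\ge0$ on $\M$. Then $\ell(F_-)=0$, and the same
argument at $F_-$ gives $\ell\le0$ on $\M$. Hence $\ell=0$, a contradiction. The
case $\ell(F)=0$ and $T(F)<x$ is symmetric. Thus $\ell(F)$ has the signs
required in \eqref{eq:sign}.

Next we show that $\ell$ is monotone. Let $P\preceq Q$ in $\N$. For small
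$\varepsilon>0$ there is $F$ on the segment from $F_-$ to $F_+$ with
$\ell((1-\varepsilon)F+\varepsilon Q)=0$. Then
\[
T((1-\varepsilon)F+\varepsilon P)\le T((1-\varepsilon)F+\varepsilon Q)=x.
\]
Therefore $\ell((1-\varepsilon)F+\varepsilon P)\le0$, that is,
$\ell(P)\le\ell(Q)$.

It remains to write $\ell$ as an integral. Define
\[
V_x(y)=\inf\{\ell(Q):Q\in\N,\ Q((y,\infty))=1\},\qquad\inf\emptyset=1.
\]
This function is non-decreasing, with values in $[-1,1]$. Extend it by $\pm1$ at
$\pm\infty$. If $P\in\N$ is carried by an interval with endpoints $a<b$, then
both $\ell(P)$ and $\E_PV_x$ lie in $[V_x(a),V_x(b)]$. Given $F\in\M$, cut $\R$
into $m$ intervals of $F$-mass $1/m$, and apply this to the conditional laws of
$F$ on them. The errors telescope, so $|\ell(F)-\E_FV_x|\le2/m$. Hence
$\ell(F)=\E_FV_x$.

\emph{(iv) implies (i), (ii) and (iii).} Since $V_q$ is bounded and has countably
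many discontinuities, $F\mapsto\E_FV_q$ is L\'evy continuous on $\mathcal D_c$.
Suppose that $G_n\to F$ in the L\'evy metric and $T(G_n)>q>T(F)$ for all $n$.
Then $q\in I$ and $\E_{G_n}V_q>0>\E_FV_q$, which is impossible. The other side
is symmetric, so $\rho$ is robust.

If $T(F)$ and $T(G)$ lie strictly on the same side of $q\in I$, then
\eqref{eq:sign} prevents a mixture of $F$ and $G$ from lying strictly on the
other side. So $(*)$ holds, and Theorem \ref{thm:criterion} gives (i).

Let $J=[\inf T,\sup T]\cap\R$, and for rational $q\in I$ put
\[
l_q(x,y)=\bigl(\one_{\{x\le q\}}-\one_{\{x>q\}}\bigr)V_q(y).
\]
The mean $\E_Fl_q(x,\cdot)$ always equals $\pm|\E_FV_q|$. At $x=T(F)$ it equals
$-|\E_FV_q|$ for every $q$. If $x\in J$ and $q$ lies strictly between $x$ and
$T(F)$, it equals $|\E_FV_q|>0$. Hence the $l_q$, together with
$\one_{\{x\notin J\}}$, calibrate $H^=$, and (ii) follows. For the same reason,
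with summable weights $w_q>0$, the bounded score
\[
S(x,y)=\one_{\{x\notin J\}}+\sum_qw_q\bigl(1+l_q(x,y)\bigr)
\]
elicits $T$. This gives (iii).
\end{proof}

Both properties are needed. The mean is elicitable but not robust, and a trimmed
mean is robust but not elicitable, so neither can be backtested on the strictly
increasing continuous laws with finite mean. In particular, the difficulty with
mean-based functionals noted by Burzoni et al.\ (2017) is not due to the method.

\begin{remark}\label{rem:random}
The function $V_x$ takes both signs. Up to a positive factor and a countable
set, we may therefore write $V_x(y)=\Lambda(x)-\PP(y\le Z_x)$, with
$\Lambda(x)\in(0,1)$ and a real random variable $Z_x$. Thus every backtestable
risk measure has the form
\[
T(F)=\inf\{x\in I:\ \PP(Y\le Z_x)\ge\Lambda(x)\},\qquad\inf\emptyset=\sup I,
\]
where $Y\sim F$ is independent of $Z_x$. This is a $\Lambda VaR$ in which the
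threshold $x$ has been randomised.

Suppose in addition that $\M$ is translation invariant and $\rho$ is cash
additive. Then we may take $V_x(y)=V_0(y-x)$, so that $T(F)$ is the unique
$\Lambda(0)$-quantile of $Y-Z_0$. This is a shortfall risk measure, as in Weber
(2006), with a bounded loss function. Davis's criterion then holds literally,
with $b_n=n$ and $l(x,y)=V_0(y-x)$.
\end{remark}

\begin{example}\label{ex:lambda}
Let $\M=\mathcal D_c^\uparrow$. We have $T_\Lambda(F)\ge x$ if and only if
$F\le\Lambda$ on $(-\infty,x)$. Every $\Lambda VaR$ can thus be backtested
against underestimation, with the functions
\[
\one_{\{q<x\}}\bigl(\one_{\{y\le q\}}-\Lambda(q)\bigr),\qquad q\in\mathbb Q.
\]
The single function $\Lambda(x)-\one_{\{y\le x\}}$ of Burzoni et al.\ (2017) is
not enough in general, since it also accepts later crossings of $F$ and
$\Lambda$.

If $\Lambda$ is non-increasing, then $F-\Lambda$ is strictly increasing and
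right-continuous. So $V_x(y)=\Lambda(x)-\one_{\{y\le x\}}$ satisfies
\eqref{eq:sign}, and overestimation can be backtested as well.

This fails if $\Lambda$ is non-decreasing and not constant. Take continuity
points $a<b$ with $\Lambda(a)<\Lambda(b)$, and a small $\eta>0$. For
$c\in\{a,b\}$, let $G_c\in\M$ be very close, in the L\'evy metric, to the law
with mass $\Lambda(c)+\eta$ at $c$ and the remaining mass at $b+2$. Then
$T_\Lambda\le b+1$ at $G_a$ and at $G_b$, but not at their midpoint.
\end{example}

The continuity condition in (ii) cannot be dropped, as the next example shows.

\begin{example}
Let $\M=\mathcal D_c^\uparrow$, and let $\Lambda$ equal $\lambda_1$ on
$(-\infty,0)$ and $\lambda_2>\lambda_1$ on $[0,\infty)$. The level set
$\{T_\Lambda=x\}$ is $\{F(x)=\lambda_1\}$ for $x<0$, is empty for $x=0$, and is
$\{F(0)\le\lambda_1,\ F(x)=\lambda_2\}$ for $x>0$. These constraints have the
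form \eqref{eq:calibrate}, so $H^=$ is backtestable. However, $T_\Lambda$ jumps
when $F(0)$ crosses $\lambda_1$. A wrong forecast can be detected, but the claim
that the forecast is not too high cannot be backtested.
\end{example}

\section{Auxiliary forecasts}\label{sec:aux}

Fissler and Ziegel (2016) showed that $ES$ becomes elicitable when it is reported
together with $VaR$. One may hope that a longer vector of forecasts makes it
backtestable too. Lower bounds on the length of such vectors, as in Frongillo and
Kash (2021), usually assume that the vector has an identification function. We
assume only a weak form of continuity.

A \emph{polytope} is the convex hull of finitely many elements of $\M$. A map
$\Gamma:\M\to\R^d$ is \emph{regular} if it is continuous on every polytope. This
holds for moments, expectiles, $ES$, and quantiles of strictly increasing laws.
Some such condition is needed, since one real number can encode a whole
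distribution.

In this section a \emph{convex risk measure} is a law-invariant, monotone, cash
additive and convex map $\rho:L^1\to\R$, over an atomless probability space. Such
a map is norm continuous (Ruszczy\'nski and Shapiro, 2006). It also satisfies
\begin{equation}\label{eq:jensen}
\rho(Y)\ge\rho(\E[Y\mid\xi])
\end{equation}
for every random variable $\xi$. To see this, average copies of $Y$ that are
conditionally independent given $\xi$, and use convexity and continuity. In
particular, $\rho(Y)\ge\rho(0)-\E Y$.

\begin{theorem}\label{thm:aux}
Let $\rho$ be a convex risk measure, and let $\Gamma:\M\to\R^d$ be regular, with
$d$ arbitrary. In each of the following cases, the family $(H_z)_{z\in\R^d}$ has
none of the three properties of Definition \ref{def:backtest}.
\begin{enumerate}
\item[(a)] $\N$ consists of laws with finite mean and contains the uniform laws
on bounded intervals, $H_z=\Gamma^{-1}(z)$, and $\rho$ is constant on each $H_z$.
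\item[(b)] $\N$ is the set of all continuous laws with finite mean, or of all
absolutely continuous ones, $H_z\supseteq\Gamma^{-1}(z)$, and $\rho$ is constant
on each $H_z$.
\end{enumerate}
\end{theorem}

Part (a) says that, even if all moments are finite, no vector of point forecasts
that determines $\rho$ can be backtested. Part (b) concerns the natural domain of
$\rho$. There the value of $\rho$ cannot be verified even if we give up verifying
the auxiliary components.

The proof rests on the next lemma, which finds a fibre of $\Gamma$ that a
polytope cannot be pushed away from. It uses the classical Mayer--Vietoris
bisection argument from the proof of the Jordan--Brouwer theorem (Hatcher, 2002,
Section 2.B).

\begin{lemma}\label{lem:fibre}
Let $\Gamma:\M\to\R^d$ be regular. There are $z\in\R^d$, a polytope $\Delta$ and
a compact set $C\subseteq\Delta\setminus\Gamma^{-1}(z)$, possibly empty, with the
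following property. If $G\in\M$ and $t\in[0,1]$ satisfy
\begin{equation}\label{eq:avoid}
\Gamma((1-s)F+sG)\ne z\qquad\text{for all }F\in C,\ s\in[0,t],
\end{equation}
then $\Gamma((1-t)F+tG)=z$ for some $F\in\Delta$.
\end{lemma}

\begin{proof}
After composing with a homeomorphism of $\R^d$ onto $(0,1)^d$, we may assume that
$\Gamma$ takes values in $[0,1]^d$. For compact $B\subseteq[0,1]^d$ define
\[
h_j(B)=\varinjlim_{\Delta}\ \mathrm H_j\bigl(\Delta,\Delta\setminus\Gamma^{-1}(B)\bigr).
\]
Here $\mathrm H_j$ is singular homology, and the direct limit runs over the
polytopes, ordered by inclusion. For $B'\subseteq B$ there is a restriction map
$h_j(B)\to h_j(B')$. We need three facts.

First, $h_0([0,1]^d)=\mathbb Z$.

Second, the sets $\Delta\setminus\Gamma^{-1}(B)$ are open in $\Delta$, and direct
limits preserve exactness. The relative Mayer--Vietoris sequence thus gives an
exact sequence
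\[
h_{j+1}(B_1\cap B_2)\to h_j(B_1\cup B_2)\to h_j(B_1)\oplus h_j(B_2).
\]

Third, let $B_n$ decrease to $B$. A class in $h_j(B_1)$ that restricts to zero on
$B$ restricts to zero on some $B_n$. Indeed, in some polytope it is represented
by a boundary plus a chain whose compact support misses $\Gamma^{-1}(B)$. The
image of this support under $\Gamma$ is compact, so it misses some $B_n$.

Among the closed boxes $B\subseteq[0,1]^d$, possibly degenerate, for which some
$h_j(B)$ is non-zero, choose one of least dimension. Suppose that this dimension
is positive, and cut $B$ into two halves. Their intersection has lower dimension,
so by exactness a non-zero class stays non-zero on one half. Repeating this in
each non-degenerate coordinate in turn gives boxes that shrink to a point. By the
third fact the class is non-zero at that point, which contradicts minimality.
Hence $h_j(\{z\})\neq0$ for some $z$ and $j$.

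Represent a non-zero class by a chain in a polytope $\Delta$, and let $C$ be the
support of its boundary. The chain defines $\sigma\in\mathrm H_j(\Delta,C)$.
Assume \eqref{eq:avoid}, and let $\Delta'$ be the convex hull of $\Delta$ and
$G$. The maps $\Phi_s(F)=(1-s)F+sG$, for $s\in[0,t]$, form a homotopy of pairs
\[
(\Delta,C)\to\bigl(\Delta',\Delta'\setminus\Gamma^{-1}(z)\bigr).
\]
So $(\Phi_t)_*\sigma=(\Phi_0)_*\sigma\ne0$. This would be impossible if
$\Phi_t(\Delta)$ missed $\Gamma^{-1}(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:aux}]
Take $z$, $\Delta$ and $C$ from Lemma \ref{lem:fibre}. By Theorem
\ref{thm:criterion}, it suffices to show that $H_z$ is not closed. Suppose that
it is. Fix $G_0\in\M$, and put $G_P=(G_0+P)/2\in\M$ for $P\in\N$. Let $U_n$ be
the uniform law on $[-n-1,-n]$.

(a) The compact set $C$ is disjoint from the closed set $H_z=\Gamma^{-1}(z)$.
Their distance thus exceeds $2\varepsilon$ for some $\varepsilon\in(0,1)$. Since
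$\|(1-s)F+sG-F\|\le2s$, condition \eqref{eq:avoid} holds with $t=\varepsilon$ for
\emph{every} $G\in\M$. So $H_z$ contains laws
$(1-\varepsilon)F^{(n)}+\varepsilon G_{U_n}$ with $F^{(n)}\in\Delta$. Their means
tend to $-\infty$. By \eqref{eq:jensen}, $\rho$ is unbounded on $H_z$, a
contradiction.

(b) The set $\N$ is complete for the norm $\|\mu\|_1=\int(1+|y|)\,d|\mu|$. Define
\[
\N_m=\Bigl\{P\in\N:\ \bigl(1-\tfrac1m\bigr)F+\tfrac1mG_P\in H_z
\text{ for some }F\in\Delta\Bigr\}.
\]
Each $\N_m$ is closed for $\|\cdot\|_1$, because $\Delta$ is compact and $H_z$ is
closed. For fixed $P$, regularity of $\Gamma$ and compactness of $C$ give
\eqref{eq:avoid} with $G=G_P$ and all small $t$. Hence the $\N_m$ cover $\N$. By
Baire's theorem, some $\N_m$ contains all $P\in\N$ with $\|P-P_0\|_1<2\delta$,
for some $P_0\in\N$ and $\delta>0$.

For large $n$, the law $P_n=(1-\delta/n)P_0+(\delta/n)U_n$ lies in this ball. So
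there are $F^{(n)}\in\Delta$ with
\[
Q_n=\bigl(1-\tfrac1m\bigr)F^{(n)}+\tfrac1mG_{P_n}\in H_z.
\]
Along a subsequence, $F^{(n)}\to F\in\Delta$. Then $Q_n$ converges in total
variation to $Q=(1-\frac1m)F+\frac1mG_{P_0}$, so $Q\in H_z$. Moreover,
\[
Q_n=(1-p_n)R_n+p_nU_n,\qquad p_n=\frac{\delta}{2mn},
\]
where the $R_n$ are laws with $\|R_n-Q\|_1\to0$.

The quantile coupling gives $\xi_n\sim R_n$ and $\xi\sim Q$ with $\xi_n\to\xi$ in
$L^1$. Obtain $\zeta_n\sim Q_n$ by replacing $\xi_n$, independently and with
probability $p_n$, by an independent draw from $U_n$. Then
\[
\E[\zeta_n\mid\xi_n]=(1-p_n)\xi_n-p_n\bigl(n+\tfrac12\bigr)
\longrightarrow\xi-\frac{\delta}{2m}\qquad\text{in }L^1.
\]
By \eqref{eq:jensen}, continuity and cash additivity,
$\liminf_n\rho(Q_n)\ge\rho(Q)+\delta/(2m)$. Thus $\rho$ is not constant on $H_z$,
a contradiction.
\end{proof}

\begin{remark}\label{rem:sharp}
The proof of (a) only uses a bound $\rho(F)\ge c-\E_FY$. It therefore also covers
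law-invariant convex risk measures on smaller spaces, such as the entropic one.

The two parts cannot be merged. On the strictly increasing laws with a density
and finite variance, consider the claims
\[
H_{(v,e,c)}=\{VaR_\lambda=v,\ ES_\lambda=e,\ \E_FY^2\le c\}.
\]
They are convex, and they are closed by Fatou's lemma and uniform integrability.
By case (2) of Theorem \ref{thm:criterion} they are backtestable. So $ES$ can be
verified if the bank also reports $VaR$ and an \emph{upper bound} on a higher
moment. The one-sided test of Wang, Wang and Ziegel (2026) is also compatible
with Theorem \ref{thm:aux}, since $ES$ is not constant on its null hypothesis.
\end{remark}

\section{Exactness}\label{sec:exact}

The number of $VaR$ violations is binomial in every model with exact forecasts.
This is the basis of the regulatory traffic light test. Corbetta and Peri (2018)
developed violation-based tests for $\Lambda VaR$. We show that the existence of
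a test with model-free rejection probability singles out these risk measures.
The known characterisations of $\Lambda$-quantiles use structural axioms instead,
such as locality (Bellini and Peri, 2022); see Bellini and Liebrich (2026) for a
recent account.

In this section $\M=\mathcal D_c^\uparrow$. A risk measure is \emph{normalised}
if $T(G_n)\to c$ whenever $G_n$ converges weakly to the point mass at $c$.

\begin{definition}
A forecast $x$ has an \emph{exact test} if there are $n\ge1$, $\alpha\in(0,1)$
and a Borel set $A\subseteq\R^n$ such that $\PP((Y_1,\dots,Y_n)\in A)=\alpha$ in
every model with $T(F_k)=x$ for all $k$.
\end{definition}

\begin{theorem}\label{thm:exact}
For a risk measure $\rho$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\rho$ is normalised, satisfies the conditions of Theorem
\ref{thm:main}, and has exact tests at a dense set of forecasts.
\item[(ii)] $\rho=\Lambda VaR$ for a non-increasing, right-continuous
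$\Lambda:\R\to(0,1)$.
\end{enumerate}
The only cash additive risk measures of this kind are $VaR_\lambda$,
$\lambda\in(0,1)$.
\end{theorem}

\begin{proof}
Assume (ii). Example \ref{ex:lambda} gives \eqref{eq:sign} with
$V_x(y)=\Lambda(x)-\one_{\{y\le x\}}$, and normalisation follows from it. At a
continuity point $x$ of $\Lambda$, $T(F)=x$ implies $F(x)=\Lambda(x)$. So
$A=(-\infty,x]$ is an exact test.

Assume (i). Normalisation gives $I=\R$. Let $x$ have an exact test $A$, and put
$V=V_x$. By \eqref{eq:sign}, $\E_GV=0$ implies $T(G)=x$, and we can fix $F\in\M$
with $\E_FV=0$. Since $F$ has full support, $\E_FV^2>0$. Let
$u_k(y_1,\dots,y_k)$ be the integral of $\one_A$ over the last $n-k$ variables
with respect to $F^{\otimes(n-k)}$. Then $u_0=\alpha$ and $u_n=\one_A$. Let
$k\ge1$ be the least index such that $u_k\in\{0,1\}$ almost everywhere.

For $\mathbf y\in\R^{k-1}$, let $h(\mathbf y,\cdot)$ be the residual of
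$u_k(\mathbf y,\cdot)$ after projection in $L^2(F)$ onto the span of $1$ and $V$:
\[
h(\mathbf y,y)=u_k(\mathbf y,y)-u_{k-1}(\mathbf y)
-\frac{\E_F[u_k(\mathbf y,\cdot)V]}{\E_FV^2}\,V(y).
\]
This function is bounded, so $|\varepsilon h|\le1/2$ for some $\varepsilon>0$.
Consider the model whose $k$th conditional law is
$(1+\varepsilon h(\mathbf y,\cdot))F$ and whose other conditional laws are $F$.
All these laws lie in $\M$ and give $V$ mean zero, so the forecast $x$ is exact.
In this model the probability of $A$ is
\[
\alpha+\varepsilon\int u_kh\,dF^{\otimes k}
=\alpha+\varepsilon\int h^2\,dF^{\otimes k}.
\]
Hence $h=0$ almost everywhere.

By minimality of $k$, we have $0<u_{k-1}<1$ on a set of positive measure. For
almost every $\mathbf y$ in this set, $u_k(\mathbf y,\cdot)$ is $F$-almost
everywhere both a non-constant indicator and an affine function of $V$. So $V$
takes exactly two values $F$-almost everywhere. Since $V$ is monotone and takes
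both signs, and $F$ has full support, $V$ is a positive multiple of
$\Lambda_0(x)-\one_{\{y\le c(x)\}}$, except possibly at $c(x)$. Here
$\Lambda_0(x)\in(0,1)$ and $c(x)\in\R$.

Suppose that $c(x)<c<x$. Then laws near the point mass at $c$ have $T>x$, which
contradicts normalisation. Similarly, if $x<c<c(x)$, such laws have $T\le x$.
Therefore $c(x)=x$, and on a dense set $D$ of values of $x$,
\begin{equation}\label{eq:lambda}
T(G)>x\iff G(x)<\Lambda_0(x)\qquad(G\in\M).
\end{equation}

If $x<x'$ in $D$ and $\Lambda_0(x)<\Lambda_0(x')$, choose $G$ with
$\Lambda_0(x)<G(x)<G(x')<\Lambda_0(x')$. Then \eqref{eq:lambda} gives
$x'<T(G)\le x$, which is absurd. So $\Lambda_0$ is non-increasing, and
$\Lambda(x)=\sup\{\Lambda_0(q):q\in D,\ q>x\}$ is non-increasing and
right-continuous, with values in $(0,1)$.

Given $x\ne T(G)$, choose $q\in D$ strictly between them. If $x<T(G)$, then
$G(x)<G(q)<\Lambda_0(q)\le\Lambda(x)$. If $x>T(G)$, then
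$G(x)>G(q)\ge\Lambda_0(q)\ge\Lambda(x)$. Hence $T=T_\Lambda$.

Finally, if $\rho$ is cash additive, translating $G$ in \eqref{eq:lambda} shows
that $\Lambda_0$ is constant.
\end{proof}

\section{Conclusions}

A risk measure can be backtested in both directions, from forecasts and outcomes
alone and with no model for the dynamics, exactly when it is robust and
elicitable. When it is, one test is valid at all sample sizes in every model and
detects every stationary ergodic error. When it is not, the required tests fail
to exist even asymptotically and for Markov chains. Elicitability is therefore
needed to validate forecasts, and not only to compare them.

Our results concern continuous conditional laws, as in Davis's framework, and
they do not say how many observations a given test needs. Within these limits
they show what a regulator can do. Quasi-convexity and lower semicontinuity are
enough if only underestimation matters, and this covers every $\Lambda VaR$. To
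verify a convex risk measure in both directions, additional point forecasts do
not suffice. One needs further information, such as a model, the full predictive
distribution, or a reported bound on a higher moment. If exact non-randomised
tests are wanted as well, $\Lambda VaR$ with non-increasing $\Lambda$ is the only
normalised choice.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Acerbi, C. and Sz\'ekely, B. (2014). Back-testing expected shortfall.
\emph{Risk}, December.
\item Acerbi, C. and Sz\'ekely, B. (2017). General properties of backtestable
statistics. Working paper, SSRN.
\item Bayer, S. and Dimitriadis, T. (2022). Regression-based expected shortfall
backtesting. \emph{J. Financial Econometrics} 20, 437--471.
\item Bellini, F. and Liebrich, F.-B. (2026). Lambda-quantiles under the
microscope. arXiv:2608.07122.
\item Bellini, F. and Peri, I. (2022). An axiomatization of $\Lambda$-quantiles.
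\emph{SIAM J. Financial Math.} 13, SC26--SC38.
\item Bierens, H. J. (1982). Consistent model specification tests.
\emph{J. Econometrics} 20, 105--134.
\item Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological
criteria for hypothesis testing with finite-precision measurements.
arXiv:2601.13946.
\item Burzoni, M., Peri, I. and Ruffo, C. M. (2017). On the properties of the
Lambda value at risk: robustness, elicitability and consistency.
\emph{Quant. Finance} 17, 1735--1743.
\item Casgrain, P., Larsson, M. and Ziegel, J. (2024). Sequential testing for
elicitable functionals via supermartingales. \emph{Bernoulli} 30, 1347--1374.
\item Clerico, E. (2026). Sequential testing of conditionally constrained
hypotheses. arXiv:2606.06769.
\item Cont, R., Deguest, R. and Scandolo, G. (2010). Robustness and sensitivity
analysis of risk measurement procedures. \emph{Quant. Finance} 10, 593--606.
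\item Corbetta, J. and Peri, I. (2018). Backtesting lambda value at risk.
\emph{Eur. J. Finance} 24, 1075--1087.
\item Davis, M. H. A. (2016). Verification of internal risk measure estimates.
\emph{Stat. Risk Model.} 33, 67--93.
\item Dekel, E. (1986). An axiomatic characterization of preferences under
uncertainty: weakening the independence axiom. \emph{J. Econ. Theory} 40,
304--318.
\item Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and
Osband's principle. \emph{Ann. Statist.} 44, 1680--1707.
\item Frittelli, M., Maggis, M. and Peri, I. (2014). Risk measures on
$\mathcal P(\R)$ and value at risk with probability/loss function.
\emph{Math. Finance} 24, 442--463.
\item Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical
properties. \emph{Biometrika} 108, 857--879.
\item Gneiting, T. (2011). Making and evaluating point forecasts.
\emph{J. Amer. Statist. Assoc.} 106, 746--762.
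\item Hatcher, A. (2002). \emph{Algebraic Topology}. Cambridge University Press.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Nolde, N. and Ziegel, J. F. (2017). Elicitability and backtesting:
perspectives for banking regulation. \emph{Ann. Appl. Stat.} 11, 1833--1874.
\item Osband, K. H. (1985). \emph{Providing Incentives for Better Cost
Forecasting}. PhD thesis, University of California, Berkeley.
\item Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for
general loss distributions. \emph{J. Bank. Finance} 26, 1443--1471.
\item Ruszczy\'nski, A. and Shapiro, A. (2006). Optimization of convex risk
functions. \emph{Math. Oper. Res.} 31, 433--452.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence
testing and the generalised covariance measure. \emph{Ann. Statist.} 48,
1514--1538.
\item Steinwart, I., Pasin, C., Williamson, R. and Zhang, S. (2014). Elicitation
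and identification of properties. \emph{Proc. 27th COLT}, 482--526.
\item Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise
testable. arXiv:2609.24221.
\item Wang, Q., Wang, R. and Ziegel, J. (2026). E-backtesting.
\emph{Management Science}; arXiv:2209.00991.
\item Wang, R. and Yu, J. (2026). E-backtesting Expected Shortfall without
Value-at-Risk forecasts under time-series models. arXiv:2610.17681.
\item Weber, S. (2006). Distribution-invariant risk measures, information, and
dynamic consistency. \emph{Math. Finance} 16, 419--441.
\end{list}

\end{document}
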